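# A short proof of the mixing bound for the Glauber dynamics on colourings of trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucier, Molloy and Peres proved that, for $k\ge3$, the Glauber dynamics on the $k$-colourings of an $n$-vertex tree with maximum degree $\Delta\ge2$ has mixing time $n^{O(1+\Delta/(k\log\Delta))}$. We give a short proof of this theorem, with explicit constants in the exponent. It rests on one inequality, which bounds the influence of a vertex on a test function in terms of the influences of its children. No separators, canonical paths or auxiliary chains are needed, and $k=3$ is not a special case.

## 1 Introduction

The Glauber dynamics samples a proper $k$-colouring of a graph by repeatedly recolouring single vertices at random. On general graphs of maximum degree $\Delta$ it needs $k\ge\Delta+2$ to be ergodic, and a recent preprint of Mizgerd [12] proves polynomial mixing in that whole range. On trees, three colours already give ergodicity. With so few colours, however, a vertex may have to wait a very long time before its neighbours allow it to change.

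Berger, Kenyon, Mossel and Peres [1] showed that the mixing time on complete trees is polynomial for fixed $k\ge3$ and $\Delta$. Goldberg, Jerrum and Karpinski [6] and Lucier and Molloy [9] showed that the exponent must be at least of order $\Delta/(k\log\Delta)$, and Tetali, Vera, Vigoda and Yang [13] sharpened the estimates for complete trees. The matching upper bound for arbitrary trees appears in [9] for $k\ge4$, and is due to Lucier, Molloy and Peres [10] in full.

**Theorem 1.1** ([10]). *Let $k\ge3$, and let $T$ be a tree with $n$ vertices and maximum degree $\Delta\ge2$. The Glauber dynamics on the $k$-colourings of $T$ has mixing time at most $n^{O(1+\Delta/(k\log\Delta))}$, where the implied constant is absolute.*

The proof in [10] splits the tree recursively at central vertices while controlling the boundaries of the pieces. It analyses a weighted block dynamics by weighted canonical paths, and passes through two further chains when $k=3$. Chen [4, Proposition 3.7] later gave a brief proof for complete trees by factorizing the variance. That argument loses a factor at each level, and so relies on the height being logarithmic.

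We obtain Theorem 1.1 from the following explicit estimate. Throughout, logarithms are natural and

$$\rho=\frac{k-1}{k-2},\qquad \gamma=\frac{(\Delta-1)\log\rho}{\log\Delta}\le\frac{3\Delta}{k\log\Delta}.$$

**Theorem 1.2.** *Under the hypotheses of Theorem 1.1, the continuous-time Glauber dynamics has relaxation time at most $3n^{2+\gamma}$.*

The idea is as follows. To change a vertex from colour $a$ to colour $b$, we clear $b$ from its children one at a time, recolour the vertex, and then readmit $a$ at the children one at a time. We perform these steps on conditional distributions instead of individual colourings. Each child is handled twice, but each visit costs only *half* of that child's influence, times a penalty for the siblings already conditioned. The first child carries no penalty, so its total coefficient is $1$. If we put the largest subtree first, we pay only when the subtree size drops, and the height of the tree is irrelevant.

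Several ingredients come from earlier work. Ordering subtrees by size and charging about $\rho^i$ to the $i$th is taken from [9, 10]. Decomposing the variance over rooted subtrees follows Martinelli, Sinclair and Weitz [11]. Chen [4] uses the overlap of two conditional distributions on the event that the children avoid both colours. Bounding the influence of a root by single-site terms is the "root-tensorization" that Carlson, Chen, Feng and Vigoda [3] establish for edge colourings by canonical paths. Our contribution is the recursion of Lemma 4.1, with its coefficient $1$.

Section 2 fixes notation, Section 3 decomposes the variance, and Section 4 proves both theorems. The only results quoted in the proofs are two textbook facts, (1) and (2) below. We do not treat the extension in [10] to trees with some leaf colours fixed.

## 2 Preliminaries

### 2.1 Glauber dynamics

Let $V$ be the vertex set of $T$, let $\Omega$ be the set of proper $k$-colourings, and let $X$ be a uniformly random element of $\Omega$. For $\sigma\in\Omega$, let $\sigma^{v,b}$ be the result of giving vertex $v$ the colour $b$ if this colouring is proper, and let $\sigma^{v,b}=\sigma$ otherwise.

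As in [10], we work with the continuous-time Metropolis chain. Each vertex $v$, at rate $1$, proposes a uniformly random colour $b$, and the state moves from $\sigma$ to $\sigma^{v,b}$. The rates are symmetric, so the uniform distribution is reversible. Remark 4.4 covers other versions of the chain.

### 2.2 Mixing Time

For $f:\Omega\to\mathbb R$ and $v\in V$, define $e_v\ge0$ by

$$e_v^2=\frac1k\sum_{b}\mathbb E\big[(f(X)-f(X^{v,b}))^2\big].$$

The Dirichlet form of the chain is $\frac12\sum_v e_v^2$. The *relaxation time* $\tau$ is the least constant such that $\operatorname{Var}f(X)\le\tau\cdot\frac12\sum_ve_v^2$ for all $f$. If it is finite, the chain is irreducible.

The *mixing time* $\mathcal M$ is the first time at which the chain is within total variation distance $1/4$ of uniform from every initial state. By [8, Theorem 20.6],

$$\mathcal M\le\tau\log(4|\Omega|)\le\tau\log(4k^n).\tag{1}$$

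We also use the Efron–Stein inequality [2, Theorem 3.1]. If $Z$ is a real function of independent, finitely valued random variables $\xi_1,\dots,\xi_t$, then

$$\operatorname{Var}Z\le\sum_{i=1}^t\mathbb E\operatorname{Var}\big(Z\mid(\xi_j)_{j\ne i}\big).\tag{2}$$

### 2.3 Colourings of Trees

Root $T$ at a leaf, so that every vertex has at most $\Delta-1$ children. Let $T_v$ consist of $v$ and its descendants, let $n_v=|T_v|$, and let $Y_v$ be the restriction of $X$ to $V\setminus T_v$. For a value $\omega$ of $Y_v$, let $L(\omega)$ be the set of colours other than the one that $\omega$ gives to the parent of $v$. At the root, $L(\omega)$ contains all $k$ colours.

Given $Y_v=\omega$, the colour $X(v)$ is uniform on $L(\omega)$, by symmetry. Given also $X(v)=a$, the colourings of the subtrees $T_u$ at the children $u$ of $v$ are independent. Each is uniform among the proper colourings of $T_u$ in which $u$ avoids $a$.

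## 3 Decomposing the Variance

Fix $f:\Omega\to\mathbb R$. For $a\in L(\omega)$, put

$$F_v(\omega,a)=\mathbb E[f(X)\mid Y_v=\omega,\ X(v)=a].$$

Let $D_v(\omega)$ be the average of $(F_v(\omega,a)-F_v(\omega,b))^2$ over pairs of *distinct* colours $a,b\in L(\omega)$. The *influence* of $v$ is

$$d_v=\big(\mathbb E\,D_v(Y_v)\big)^{1/2}.$$

**Proposition 3.1.** $\operatorname{Var}f(X)\le\frac12\sum_{v\in V}d_v^2$.

*Proof.* Let $W_v=\mathbb E\operatorname{Var}(f(X)\mid Y_v)$. By the law of total variance,

$$W_v=\mathbb E\operatorname{Var}\big(F_v(Y_v,X(v))\mid Y_v\big)+\mathbb E\operatorname{Var}\big(f(X)\mid Y_v,X(v)\big).$$

A variance is half the mean squared difference of two independent copies, and omitting the pairs $a=b$ can only increase this mean. So the first term is at most $\frac12d_v^2$. In the second term, the subtrees at the children of $v$ are conditionally independent, so (2) applies. Hence

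$$W_v\le\tfrac12d_v^2+\sum_{u\text{ child of }v}W_u .$$

Iterate this from the root, where $W_v=\operatorname{Var}f(X)$. $\square$

## 4 An Upper Bound for Every Tree

Both theorems follow from the next lemma, which is proved in Section 4.1.

**Lemma 4.1.** *If $v$ has children $u_1,\dots,u_t$, listed in any order, where $t\ge0$, then*

$$d_v\le\sqrt3\,\rho^{t/2}e_v+\sum_{i=1}^t\rho^{(i-1)/2}d_{u_i}.$$

*Proof of Theorem 1.2.* For $1\le i\le\Delta$, concavity gives $\log i\ge\frac{i-1}{\Delta-1}\log\Delta$, that is, $\rho^{i-1}\le i^\gamma$. List the children of each vertex $v$ in decreasing order of subtree size. Then $i\le n_v/n_{u_i}$ and $t+1\le\min(\Delta,n_v)$, so

$$\rho^{i-1}\le(n_v/n_{u_i})^\gamma\qquad\text{and}\qquad\rho^t\le n_v^\gamma .$$

Dividing the inequality of Lemma 4.1 by $n_v^{\gamma/2}$ gives

$$\frac{d_v}{n_v^{\gamma/2}}\le\sqrt3\,e_v+\sum_{i=1}^t\frac{d_{u_i}}{n_{u_i}^{\gamma/2}} .$$

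By induction from the leaves, $d_v\le\sqrt3\,n_v^{\gamma/2}\sum_{w\in T_v}e_w$. By Cauchy–Schwarz, $d_v^2\le3n^{1+\gamma}\sum_{w\in V}e_w^2$. Proposition 3.1 now yields

$$\operatorname{Var}f(X)\le3n^{2+\gamma}\cdot\tfrac12\sum_{w\in V}e_w^2.\qquad\square$$

*Proof of Theorem 1.1.* If $k<8\Delta$, then $k<8n$, so (1) and Theorem 1.2 give $\mathcal M=O(n^{3+\gamma}\log n)$. Since $n\ge3$, this is a bound of the required form.

If $k\ge8\Delta$, we avoid the factor $\log k$ in (1) by the standard coupling (see [7] and [8, Chapter 5]). Run two copies of the chain with the same clocks and proposals, and suppose that they currently disagree at $m$ vertices.

A disagreement at $v$ disappears whenever $v$ proposes a colour absent from its neighbours in both copies. The total rate of such events is at least $m(1-2\Delta/k)\ge3m/4$. A new disagreement arises only when a vertex proposes one of the two colours of a disagreeing neighbour. The total rate of these events is at most $2m\Delta/k\le m/4$. So the expected number of disagreements at time $s$ is at most $ne^{-s/2}$, and $\mathcal M\le2\log(4n)$. $\square$

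### 4.1 Proof of Lemma 4.1

We write $\mu(g)$ for the mean of a function $g$ under a distribution $\mu$.

#### 4.1.1 The intermediate distributions

Let $\omega$ be a value of $Y_v$, and let $a,b\in L(\omega)$ be distinct. For $0\le i\le t$, let $\mu_i^{ab}$ be the law of $X$ conditioned on

$$Y_v=\omega,\qquad X(v)=a,\qquad X(u_j)\ne b\ \text{ for all }j\le i .$$

The distribution $\mu_0^{ab}$ does not depend on $b$, and we also call it $\mu^a$. Under $\mu^a$ the children avoid $b$ independently, each with probability $1/\rho$. Therefore

$$\mu_i^{ab}(g)\le\rho^i\mu^a(g)\qquad\text{for all }g\ge0.\tag{3}$$

Set

$$S_i^{ab}=\mu_{i-1}^{ab}(f)-\mu_i^{ab}(f),\qquad R^{ab}=\mu_t^{ab}(f)-\mu_t^{ba}(f).$$

Since $\mu^a(f)=F_v(\omega,a)$, telescoping gives

$$F_v(\omega,a)-F_v(\omega,b)=R^{ab}+\sum_{i=1}^t\big(S_i^{ab}-S_i^{ba}\big).$$

Now draw $\omega$ from the law of $Y_v$, and then draw $(a,b)$ uniformly from the ordered pairs of distinct colours in $L(\omega)$. Let $\|\cdot\|$ be the $L^2$ norm for this choice. The left side above has norm $d_v$, and $\|S_i^{ab}\|=\|S_i^{ba}\|$ by symmetry. Thus

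$$d_v\le\|R^{ab}\|+2\sum_{i=1}^t\|S_i^{ab}\|.\tag{4}$$

Also, $(\omega,a)$ has the same law as $(Y_v,X(v))$, so

$$\mathbb E\,\mu^a(g)=\mathbb E\,g(X)\qquad\text{for each fixed }g:\Omega\to\mathbb R.\tag{5}$$

#### 4.1.2 Recolouring the vertex

Under both $\mu_t^{ab}$ and $\mu_t^{ba}$, no neighbour of $v$ has colour $a$ or $b$. Both distributions are uniform on their supports, and $\sigma\mapsto\sigma^{v,b}$ is a bijection from the first support to the second. So $R^{ab}=\mu_t^{ab}(g_b)$, where $g_b(\sigma)=f(\sigma)-f(\sigma^{v,b})$. By Cauchy–Schwarz and (3),

$$(R^{ab})^2\le\rho^t\mu^a(g_b^2).$$

Given $(\omega,a)$, each value of $b$ has probability at most $1/(k-2)\le3/k$. Hence, by (5),

$$\|R^{ab}\|^2\le\rho^t\cdot\frac3k\sum_{c}\mathbb E\big[g_c(X)^2\big]=3\rho^te_v^2.\tag{6}$$

#### 4.1.3 Clearing one child

Let $u=u_i$. Under $\mu_{i-1}^{ab}$, the colouring of $T_u$ is independent of $Y_u$. So $Y_u$ has the same law under $\mu_{i-1}^{ab}$ and $\mu_i^{ab}$.

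Fix a value $\eta$ of $Y_u$ in the support of this law, and write $h(c)=F_u(\eta,c)$ for $c\ne a$. Given $Y_u=\eta$, the means of $f$ under the two distributions differ by

$$\delta(\eta)=\frac1{k-1}\sum_{c\ne a}h(c)-\frac1{k-2}\sum_{c\ne a,b}h(c)=\frac1{(k-1)(k-2)}\sum_{c\ne a,b}\big(h(b)-h(c)\big).$$

The last denominator is exactly twice the number of unordered pairs of distinct colours in $L(\eta)$, and each such pair occurs at most once in the last sum. Thus $|\delta(\eta)|$ is at most half the average of $|h(c)-h(c')|$ over all these pairs. By Cauchy–Schwarz,

$$\delta(\eta)^2\le\tfrac14D_u(\eta).$$

View $\delta$ and $D_u$ as functions of a colouring through its restriction to $V\setminus T_u$. Then $S_i^{ab}=\mu_{i-1}^{ab}(\delta)$, so Cauchy–Schwarz and (3) give

$$(S_i^{ab})^2\le\tfrac14\mu_{i-1}^{ab}(D_u)\le\tfrac14\rho^{i-1}\mu^a(D_u).$$

By (5),

$$\|S_i^{ab}\|^2\le\tfrac14\rho^{i-1}d_{u_i}^2.\tag{7}$$

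Substituting (6) and (7) into (4) proves the lemma. $\square$

**Remark 4.2.** For $k=3$, the coefficient $1$ of $d_{u_1}$ cannot be replaced by a smaller constant. Otherwise Proposition 3.1 would give $\tau=O(1)$ on paths, whereas the discrete-time chain on the $3$-colourings of a path needs order $n^3\log n$ steps to mix [5].

**Remark 4.3.** On the complete $m$-ary tree, with $m$ large and $m/(k\log m)>2$, the discrete-time heat-bath chain has relaxation time $\Omega(n^{m/(k\log m)})$ [13, Theorem 2]. So the exponent $2+\gamma$ is optimal up to a factor $1+o(1)$ when both $k$ and $\Delta/(k\log\Delta)$ tend to infinity.

**Remark 4.4.** The continuous-time heat-bath chain makes every legal move at rate at least $1/k$, so Theorem 1.2 holds for it too. Theorem 1.1 also holds for the discrete-time Metropolis chain. That chain is an average of positive semidefinite single-site updates, so its relaxation time is $n\tau$, and both (1) and the coupling apply with time scaled by $n$.

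## 5 Open Problems

The additive constant $2$ in the exponent of Theorem 1.2 comes from two crude summations over all vertices. Can a more careful use of Lemma 4.1 determine the worst-case exponent over all trees when $k$ is of order $\Delta/\log\Delta$, as [13] does asymptotically for complete trees?

Our proof uses the fact that a child is uniform on the colours not taken by its parent, which fails once some leaf colours are fixed. Is there an equally short recursion in that setting?
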